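# Label Smoothing versus Weight Decay: Neural Collapse at Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the unconstrained feature model, Guo et al. (2025) found that the optimal logits depend on label smoothing and weight decay only through a weighted sum of the two. This paper asks whether the two regularizers remain interchangeable when the classifier has more than one linear layer. We show that they then oppose each other, and that their ratio selects the geometry. With $K$ classes, $L\ge2$ layers, $p=2/(L+1)$ and smoothing parameter $\delta\le1/2$, neural collapse is the unique optimal geometry until the effective weight decay reaches

$$(1+o(1))\,\frac{\delta\,\log^{1-p}(K/\delta)}{(1-2^{p-1})K^2},\qquad K\to\infty,$$

and it is never optimal beyond that point. We also determine what replaces it. For large even $K$, on an explicit interval above the threshold, the global minimizers are exactly the cross-polytopes: the classes split into mutually orthogonal antipodal pairs. When the ratio is larger by a further constant factor, every global minimizer also loses self-duality. These results hold at each finite depth, with no symmetry, norm or positivity assumption on the minimizers.

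## 1 Introduction

Label smoothing (Szegedy et al., 2016) and weight decay both keep the logits of a classifier finite, and they are often used together. Guo et al. (2025) solved the unconstrained feature model (UFM) with both present. Their optimal logits depend on the smoothing parameter $\delta$ and the penalties $\lambda_W,\lambda_H$ only through

$$\delta+K\sqrt{n\lambda_W\lambda_H},$$

where $n$ is the number of samples per class. In that model, more weight decay reproduces any effect of smoothing on the optimal predictions.

Their experiments, however, show that smoothing strengthens the simplex structure of the features. This difference is invisible at the optimum of the UFM, where the simplex is already perfect without smoothing. We therefore ask: *does label smoothing change the optimal geometry once the classifier has depth, and how much smoothing is needed?*

**Background and Related Work**

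Neural collapse (Papyan et al., 2020) includes three properties of a trained classifier:

- NC1: Features are constant on each class.
- NC2: The class means and the classifier vectors form a simplex equiangular tight frame (ETF).
- NC3: The classifier vectors are proportional to the centered class means.

In the UFM (Mixon et al., 2020), these properties hold at the optimum for many losses, with or without smoothing (Zhou et al., 2022). Additional layers turn weight decay into a low-rank bias that can destroy them (Súkeník et al., 2024).

The closest work to ours is by Garrod and Keating (2024), who study the deep linear UFM with one-hot labels. They prove that collapse is not optimal for $L=2$, $K\ge6$, or for $L\ge3$, $K\ge4$. Their proof compares the simplex with a cross-polytope that they observed in experiments. We take this competitor from them; they do not show that it is ever optimal. Garrod et al. (2026) identify the optimum of the associated max-margin problem in the limit $L\to\infty$, among positive semidefinite logit matrices with equal-norm features. Tan et al. (2026) compare the simplex with a rank-two cyclic code under Schatten penalties.

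Cross-polytopes also arise when the feature dimension is too small for a simplex (Jiang et al., 2023; Alcala et al., 2026). Our model has no such bottleneck. The observation that smoothing favors equal non-target logits is due to Müller et al. (2019), and Guo et al. (2025) connect it with NC2.

**Our Contributions**

1. We prove that label smoothing restores exact neural collapse at every depth. The condition on the weight decay is explicit for all $K$ and $\delta$, and we find its sharp constant as $K\to\infty$.
2. For large even $K$, we identify all global minimizers on an interval above the threshold. To our knowledge, this is the first exact description of nonzero global minimizers other than the simplex in the balanced deep linear cross-entropy model at finite depth.
3. We show that as smoothing weakens, NC2 fails while NC3 still holds, and NC3 fails later. NC1 holds throughout.

## 2 Preliminaries

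### 2.1 The Problem Setup

There are $K\ge2$ classes with $n$ samples each. The last-layer features $h_{ki}\in\mathbb R^d$, with $d\ge K$, are the columns of $H$. Their class means are the columns of $\bar H\in\mathbb R^{d\times K}$. The classifier has weights $W\in\mathbb R^{d\times K}$ and bias $b\in\mathbb R^K$. Put

$$Z=W^\top\bar H,\qquad J=\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J/K.$$

We say that NC2 holds if $Z\Pi=\alpha\Pi$ for some $\alpha>0$, and that NC3 holds if $W=c\bar H\Pi\neq0$ for some $c>0$. These are the conditions under which the metrics $NC_2$ and $NC_3$ of Guo et al. vanish.

We write $\|A\|_p^p=\sum_i\sigma_i(A)^p$, $\|A\|_*$ for the nuclear norm, and $|A|_1=\sum_{j,k}|A_{jk}|$. Scalar functions under a trace act on eigenvalues.

### 2.2 Training Losses

The target $y_k^\delta$ of class $k$ is the $k$-th column of $Y^\delta=(1-\delta)I+\delta J/K$, where $0<\delta<1$. The loss of a logit vector $z$ is

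$$l_{CE}(z,y)=\log\sum_je^{z_j}-\langle y,z\rangle .$$

For a $K\times K$ matrix $Z$ with columns $z_k$, let $\ell(Z)=\frac1K\sum_kl_{CE}(z_k,y_k^\delta)$. Define

$$a_\delta=\log\left(\frac K\delta-K+1\right),\qquad \psi(u)=e^{-u}-1+u .$$

The logits $a_\delta\Pi$ fit the targets exactly.

## 3 Theoretical Analysis

### 3.1 Deep Unconstrained Feature Model

Let $H=W_{L-1}\cdots W_1H_0$, where $W_l\in\mathbb R^{d\times d}$ and $H_0\in\mathbb R^{d\times nK}$ are free variables. For $\lambda_W,\lambda_H,\lambda_b>0$, we minimize

$$\frac1{nK}\sum_{k,i}l_{CE}(W^\top h_{ki}+b,y_k^\delta)+\frac{\lambda_W}2\Big(\|W\|_F^2+\sum_{l=1}^{L-1}\|W_l\|_F^2\Big)+\frac{\lambda_H}2\|H_0\|_F^2+\frac{\lambda_b}2\|b\|^2. \tag{1}$$

The model of Guo et al. is the case $L=1$. We assume $L\ge2$ and set

$$p=\frac2{L+1},\qquad \mu=\frac{L+1}2\,(n\lambda_H\lambda_W^L)^{1/(L+1)} .$$

We call $\mu$ the effective weight decay. By Lemma A.1, every global minimizer satisfies NC1, and (1) reduces to minimizing

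$$F(Z,b)=\ell(Z+b\mathbf 1^\top)+\mu\|Z\|_p^p+\frac{\lambda_b}2\|b\|^2. \tag{2}$$

Since $p<1$, this problem is not convex.

A *simplex solution* has $Z=a\Pi$ and $b=0$, with $a>0$. It is stationary in $a$ when

$$\frac K{e^a+K-1}=\delta+K\mu p\,a^{p-1}. \tag{3}$$

At $p=1$, this is the formula of Guo et al.

For even $K$, a *pairing* is the adjacency matrix $B_0$ of a perfect matching of the classes. A *cross-polytope solution* has $Z=a(I-B_0)$ and $b=0$, with $a>0$. It is stationary in $a$ when

$$\frac{K-2+2e^{-a}}{e^a+e^{-a}+K-2}=\delta+K\mu p\,(2a)^{p-1}. \tag{4}$$

At a global minimizer of either type, $W$ and $\bar H$ are positive multiples of each other, with Gram matrices proportional to $Z$ (Lemma A.1). The first type therefore satisfies NC1–NC3. In the second type the class means are $\pm v_1,\dots,\pm v_{K/2}$, with the $v_i$ orthogonal and of equal length. For $K\ge4$ it satisfies NC1 and NC3 but not NC2.

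### 3.2 Theoretical Results

The geometry is governed by the ratio

$$\theta=\frac{K^2\mu\,a_\delta^{\,p}}{\delta\,\psi(a_\delta)} .$$

Define the constants

$$\beta=1-2^{p-1},\qquad \beta'=(1-p)2^{p-2},\qquad \theta_1=1/\beta,\qquad \theta_2=1/\beta' .$$

The pair $(\theta_1,\theta_2)$ is about $(4.85,7.56)$ for $L=2$ and $(3.41,5.66)$ for $L=3$. It tends to $(2,4)$ as $L\to\infty$.

**Theorem 3.1** (Smoothing Restores Collapse). *Let $L\ge2$, $K\ge2$ and $0<\delta<1$.*

*(i) If $\theta\le1/2$, then (2) has a unique global minimizer, and it is a simplex solution.*

*(ii) If $\theta(\beta-2/K)\ge1$, then no global minimizer of (1) satisfies NC2.*

For example, take $K=100$, $\delta=0.1$, $L=2$ and $\lambda_W=n\lambda_H=\lambda$. Collapse is optimal for $\lambda\le5\times10^{-6}$ and is not optimal for $\lambda\ge6\times10^{-5}$. Our main result closes this gap for large $K$ and identifies the next phase.

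**Theorem 3.2** (Simplex to Cross-Polytope). *Fix $L\ge2$ and $\varepsilon>0$. There is $K_0=K_0(L,\varepsilon)$ such that the following hold for all $K\ge K_0$ and $0<\delta\le1/2$.*

*(i) If $\theta\le\theta_1-\varepsilon$, then (2) has a unique global minimizer, and it is a simplex solution.*

*(ii) If $\theta\ge\theta_1+\varepsilon$, then no global minimizer of (1) satisfies NC2.*

*(iii) If $K$ is even and $\theta_1+\varepsilon\le\theta\le\theta_2-\varepsilon$, then the global minimizers of (2) are exactly*

$$Z=a(I-B_0),\qquad b=0,$$

*where $B_0$ is any pairing and $a$ is the unique root of (4) in $[a_\delta-1,a_\delta+1]$.*

Since $a_\delta=\log(K/\delta)+O(1)$, the condition $\theta=\theta_1$ gives the threshold in the abstract. Across it, the rank of the logits drops from $K-1$ to $K/2$. The metric

$$NC_2=\left\|\frac{Z\Pi}{\|Z\Pi\|_F}-\frac{\Pi}{\sqrt{K-1}}\right\|_F$$

moves from $0$ to $\big(2-\sqrt{2K/(K-1)}\big)^{1/2}\approx0.77$.

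The constant has a simple interpretation. Making two classes antipodal replaces two singular values $a,a$ by $2a,0$, which saves $2\beta\mu a^p$. It also pushes two non-target logits a distance $a$ below the others. With one-hot labels this only lowers the loss, but with smoothing it costs about $2\delta\psi(a)/K^2$. The two amounts agree at $\theta=\theta_1$. The main work of the proof is to show that no other deformation of the simplex pays off sooner.

**Theorem 3.3** (Loss of Self-Duality). *For each $L\ge2$ there is a constant $\theta_3$ with the following property. For every $\Theta\ge\theta_3$ there is $K_0(L,\Theta)$ such that, if $K\ge K_0$, $0<\delta\le1/2$ and $\theta_3\le\theta\le\Theta$, no global minimizer has $\Pi Z\Pi$ symmetric positive semidefinite. In particular, no global minimizer satisfies NC3.*

## 4 Discussion

With one classifier layer, smoothing and weight decay add up and set the scale of a simplex. With more layers, their ratio decides whether the optimum is a simplex at all. This gives a setting in which label smoothing provably enforces NC2, consistent with the experiments of Guo et al. Theorem 3.3 also shows that restricting attention to positive semidefinite logits can exclude every optimum.

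Our results concern global minimizers with linear layers, and they do not say which solution gradient descent finds. Theorem 3.1 is explicit, but we have not estimated $K_0$ in the other two theorems. We do not claim that the cross-polytope phase ends at $\theta_2$. Its true endpoint remains open, as do the exact minimizers above $\theta_1$ for odd $K$.

## A Basics

We use the following standard facts (Bhatia, 1997, Chapter III).

- Multiplication by a contraction does not increase any singular value.
- $\lambda_i((A+A^\top)/2)\le\sigma_i(A)$, with both sequences in decreasing order (Fan–Hoffman).
- $\sum_i|\lambda_i(A)-\lambda_i(A')|\le\|A-A'\|_*$ for symmetric $A,A'$ (Lidskii).

For symmetric $A$, the identity $A-\Pi A\Pi=JA/K+\Pi AJ/K$ gives

$$\operatorname{rank}(A-\Pi A\Pi)\le2,\qquad \|A-\Pi A\Pi\|_*\le2\|A\mathbf 1\|/\sqrt K. \tag{5}$$

**Lemma A.1** (Reduction). *Every global minimizer of (1) satisfies NC1. The pairs $(Z,b)$ arising from these minimizers are exactly the minimizers of (2). If $Z$ is a positive multiple of an orthogonal projection $Q$, then $\bar H$ is a positive multiple of $W$ and $W^\top W\propto Q$.*

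*Proof.* Minimizers exist by coercivity. With the weights and bias fixed, the columns of $H_0$ in one class minimize the same strictly convex function, so they are equal. This proves NC1.

Let $\bar H_0$ contain one such column per class. Put $A_0=\sqrt{n\lambda_H/\lambda_W}\,\bar H_0$, $A_l=W_l$ for $0<l<L$, and $A_L=W^\top$. The matrix penalties equal $\frac{\lambda_W}2\sum_l\|A_l\|_F^2$. When the inner dimensions are at least $\operatorname{rank}X$, the minimum of $\sum_l\|A_l\|_F^2$ subject to $A_L\cdots A_0=X$ is $(L+1)\|X\|_p^p$ (Shang et al., 2020). This gives (2).

Stationarity implies $A_{l+1}^\top A_{l+1}=A_lA_l^\top$. Writing $X=A_L\cdots A_0$ and $C=A_{L-1}\cdots A_0$, we get

$$XX^\top=(W^\top W)^{L+1},\qquad X^\top X=(A_0^\top A_0)^{L+1},\qquad C^\top C=(A_0^\top A_0)^L.$$

If $X=t^{L+1}Q$ with $t>0$, then $W^\top W=t^2Q$, $C^\top C=t^{2L}Q$ and $W^\top C=t^{L+1}Q$. Hence $\|W/t-C/t^L\|_F^2=0$. ∎

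**The function $\psi$.** Since $\psi'(u)/u$ decreases on $u>0$, the function $\psi(\sqrt u)$ is concave. Thus $\psi(u)/u^2$ decreases from $1/2$ on $u>0$, while $\psi(u)/u$ increases by convexity. For $u\le0$ we have $\psi(u)\ge u^2/2\ge\psi(|u|)$. Consequently, for $a>0$,

$$\psi(ax)\ge\psi(a|x|)\ge\psi(a)\min(x^2,|x|). \tag{6}$$

Put $\psi_a(x)=\psi(ax)/a$. Using $\psi(1)=1/e$, we have

$$\psi_a(x)\ge\frac{\min(ax^2,|x|)}e,\qquad \psi_a(x)\ge x-\frac1a,\qquad \psi_a(x)\ge\frac{ax^2}2\ \text{ if }x\le0. \tag{7}$$

**A minorant of the penalty.** Define

$$g(x)=\begin{cases}0,&x\le0,\\(2-p)x-(1-p)x^2,&0\le x\le1,\\x^p,&x\ge1.\end{cases}$$

Then $\min(x_+,x_+^p)\le g(x)\le x_+^p$. The upper bound follows from the tangent line to the convex function $x^{p-1}$ at $1$. The function $g$ is 2-Lipschitz, so $\operatorname{tr}g$ is 2-Lipschitz in the nuclear norm. Also, $g(x)+x^2$ is convex.

Let $M$ be symmetric, with orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. A *subgradient* at $M$ is a matrix $\Gamma=\sum_is_iv_iv_i^\top$, where $s_i=g'(\lambda_i)$ if $\lambda_i\ne0$ and $s_i\in[0,2-p]$ otherwise. Applying Jensen's inequality to $g(x)+x^2$ in the basis $(v_i)$ gives

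$$\operatorname{tr}g(M-X)\ge\operatorname{tr}g(M)-\langle\Gamma,X\rangle-\|X\|_F^2 \tag{8}$$

for every symmetric $X$.

**Expansion around a candidate.** Let $B_0$ be zero or a pairing, and let $a>0$ solve (3) or (4), respectively. Put

$$M_0=I-B_0,\qquad Z_0=a\Pi M_0\Pi,\qquad q=\Big(\sum_je^{a(M_0)_{j1}}\Big)^{-1},\qquad \gamma=\frac{q\,a^{1-p}}{K\mu}.$$

Let $G=pI$ if $B_0=0$, and $G=p2^{p-1}I+\gamma(1-e^{-a})(I+B_0)$ otherwise. For symmetric $\Delta$, define

$$\mathcal E(\Delta)=\operatorname{tr}g(M_0-\Pi\Delta\Pi)-\operatorname{tr}g(M_0)+\langle G,\Pi\Delta\Pi\rangle+\gamma\sum_{j,k}e^{a(M_0)_{jk}}\psi_a(\Delta_{jk}). \tag{9}$$

**Lemma A.2.** *Given $(Z,b)$, let $P$ be the columnwise softmax of $Z+b\mathbf 1^\top$. Define $E$ by $P_{jk}=qe^{a(I-E)_{jk}}$, and let $\Delta=(E+E^\top)/2-B_0$. Then*

$$F(Z,b)-F(Z_0,0)\ge\mu a^p\,\mathcal E(\Delta).$$

*If $\Delta=0$ and equality holds, then $(Z,b)=(Z_0,0)$.*

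*Proof.* Let $P^0_{jk}=qe^{a(M_0)_{jk}}$, which is the softmax of $Z_0$, and let $N=E-B_0$. The matrices $P$ and $P^0$ have the same total mass, so $\sum_{j,k} P^0_{jk}(e^{-aN_{jk}}-1)=0$. Therefore

$$K\big(\ell(Z+b\mathbf 1^\top)-\ell(Z_0)\big)=a\langle Y^\delta,N\rangle=a\langle Y^\delta-P^0,N\rangle+\sum_{j,k}P^0_{jk}\psi(aN_{jk}). \tag{10}$$

The symmetric matrix $Y^\delta-P^0$ annihilates $\mathbf 1$. Up to a multiple of $J$, it equals $(Kq-\delta)I$ when $B_0=0$, and otherwise it equals

$$\big(q(K-2+2e^{-a})-\delta\big)I+q(1-e^{-a})(I+B_0).$$

By (3) or (4), it follows that $Y^\delta-P^0=K\mu a^{p-1}\Pi G\Pi$. By convexity, replacing $N$ by its symmetric part $\Delta$ does not increase the right side of (10).

Next, $\Pi Z\Pi=a\Pi(M_0-N)\Pi$, so Fan–Hoffman gives

$$\|Z\|_p^p\ge\|\Pi Z\Pi\|_p^p\ge a^p\operatorname{tr}g(\Pi(M_0-\Delta)\Pi).$$

The eigenvalues of $M_0$ lie in $\{0,1,2\}$, and $\mathbf 1$ is an eigenvector. Adding and subtracting the contribution of this eigenvector gives

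$$\|Z\|_p^p-\|Z_0\|_p^p\ge a^p\big[\operatorname{tr}g(M_0-\Pi\Delta\Pi)-\operatorname{tr}g(M_0)\big].$$

Dropping the bias penalty proves the inequality.

Suppose that equality holds with $\Delta=0$. Then $b=0$, and $N=0$ by strict convexity of $\psi$. Moreover, $Z$ and $\Pi Z\Pi$ have the same singular values, and hence the same Frobenius norm. Thus $Z=\Pi Z\Pi=Z_0$. ∎

## B Proof of Theorem 3.1

**Part (i).** We first find a root of (3) in $(a_1,a_\delta)$, where $a_1=\frac34a_\delta$. At $a_\delta$ the left side equals $\delta$, which is smaller than the right side. The logarithmic derivative of the left side is at most $-1/K$, so its value at $a_1$ is at least $\delta+\delta a_\delta/(4K)$. On the other hand,

$$K\mu pa_1^{p-1}=\frac{\theta\delta}K\cdot\frac{\psi(a_\delta)}{a_\delta}\cdot p\Big(\frac43\Big)^{1-p}\le\frac\delta{2K}\cdot\frac{a_\delta}2\cdot\frac89<\frac{\delta a_\delta}{4K}.$$

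So a root $a$ exists. It satisfies $q>\delta/K$ and $\psi(a)\ge\frac9{16}\psi(a_\delta)$. Hence

$$\frac{\gamma\psi(a)}a=\frac{q\,\psi(a)}{K\mu a^p}\ge\frac9{16\theta}>1. \tag{11}$$

Take $B_0=0$. The first three terms of (9) equal $-\operatorname{tr}r(\Pi\Delta\Pi)$, where $r(x)=1-px-g(1-x)$. Checking the three pieces of $g$ gives $r(x)\le\min(x^2,|x|)$.

Let $\varphi(u)=\psi(a\sqrt u)/\psi(a)$. This function is increasing, concave and subadditive, and $r(x)\le\varphi(x^2)$ by (6). Thus

$$\operatorname{tr}r(\Pi\Delta\Pi)\le\operatorname{tr}\varphi(\Delta^2)\le\sum_k\varphi\big((\Delta^2)_{kk}\big)\le\sum_{j,k}\varphi(\Delta_{jk}^2)\le\sum_{j,k}\frac{\psi(a\Delta_{jk})}{\psi(a)}.$$

By (11), $\mathcal E(\Delta)>0$ for all $\Delta\ne0$. Lemma A.2 completes the proof.

**Part (ii).** Suppose that a minimizer has $Z\Pi=\alpha\Pi$ with $\alpha>0$. Then $Z+b\mathbf 1^\top=\alpha\Pi+v\mathbf 1^\top$ for some $v$. The loss is convex in $v$ and invariant under permutations and constant shifts of $v$, so it is smallest at $v=0$. Also $\|Z\|_p\ge\|Z\Pi\|_p$. Hence $(\alpha\Pi,0)$ is a minimizer and $\alpha$ solves (3). In particular, $q=1/(e^\alpha+K-1)>\delta/K$ and $\alpha<a_\delta$.

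Following Garrod and Keating, we compare with $\alpha(I-B)$, where $B$ is the adjacency matrix of a matching with $\lfloor K/2\rfloor$ edges. The loss of each matched column changes by

$$\log\big(1-q(1-e^{-\alpha})\big)+\frac{\delta\alpha}K<\frac\delta K\psi(\alpha),$$

and the loss of an unmatched column is unchanged. Since $\|I-B\|_p^p=K-2\beta\lfloor K/2\rfloor$, the penalty decreases by at least

$$\mu\alpha^p(\beta K-2)\ge\frac{\mu\alpha^pK}\theta=\frac\delta K\psi(a_\delta)\Big(\frac\alpha{a_\delta}\Big)^p\ge\frac\delta K\psi(\alpha).$$

The objective strictly decreases, a contradiction. ∎

## C Proof of Theorem 3.2

Call a matrix *admissible* if it is symmetric, entrywise nonnegative and zero on the diagonal. For such a matrix $B$, put

$$\Phi(B)=\operatorname{tr}g(I-B)+\gamma|B|_1 .$$

Section C.2 finds the minimizers of $\Phi$ and shows that $\Phi$ grows linearly away from them, with constants independent of $K$. Section C.1 transfers this to $\mathcal E$. Every error term is bounded in terms of the deviation from the candidate, which is why the conclusion is exact.

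### C.1 Main Argument

Part (ii) follows from Theorem 3.1(ii). By Theorem 3.1(i), we may assume $1/2\le\theta\le\theta_2$ in the remaining parts. We prove them together, with $B_0=0$ for (i) and $B_0$ a pairing for (iii). All limits are as $K\to\infty$, uniformly in $\delta\le1/2$ and in $\theta$. Note that $a_\delta\ge\log(K+1)$.

**Step 1: The scale.** For $|a-a_\delta|\le1$, the left sides of (3) and (4) are $Kq(1+O(1/K))$, and the right sides are $\delta(1+O(1/K))$. Moreover,

$$\frac\delta{Kq}=1+\Big(1-\delta+\frac\delta K\Big)(e^{a-a_\delta}-1)+O(1/K).$$

So the relevant equation has a root in this interval. Any such root satisfies $Kq/\delta\to1$, and hence $\gamma\theta\to1$. Fix one. For large $K$, the number $\gamma$ lies in a fixed compact subset of $(\beta,\infty)$ in case (i), and of $(\beta',\beta)$ in case (iii).

**Step 2: The candidate.** Given $(Z,b)$, take the matrix $E$ of Lemma A.2, which does not depend on the choice of pairing, and replace it by its symmetric part. Let $E^+$ retain only the positive off-diagonal entries of $E$. In case (iii), choose the pairing $B_0$ to minimize $|E^+-B_0|_1$. We will prove that

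$$\mathcal E(\Delta)>0\quad\text{whenever }\Delta=E-B_0\ne0. \tag{12}$$

The first three terms of (9) are together 3-Lipschitz in each diagonal entry of $\Delta$. If $|E_{kk}|>1$, then this entry contributes at least $\gamma e^{a-1}|E_{kk}|$ to the last term. For large $K$, setting it to zero strictly decreases $\mathcal E$. We may therefore assume that $|E_{kk}|\le1$ for all $k$.

Write $\Delta=A+R$, where $A=E^+-B_0$ and $R=E-E^+$. Call an off-diagonal position *paired* if $(B_0)_{jk}=1$, and *unpaired* otherwise. We claim that

$$\sum_{j,k}e^{a(M_0)_{jk}}\psi_a(\Delta_{jk})\ge\frac a2\|R\|_F^2+\sum_{\rm unpaired}\psi_a(A_{jk}). \tag{13}$$

At diagonal and unpaired positions this follows from (7) and $e^{a-1}\ge a$. At a paired position with $R_{jk}=x<0$, we have

$$e^{-a}\psi(a(x-1))=e^{-ax}-e^{-a}(1+a)+e^{-a}ax\ge\psi(ax),$$

and (7) applies again. The other paired positions contribute nonnegative terms.

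**Step 3: Large and small entries.** Let $\kappa\in(0,1/6]$ be a constant to be chosen at the end. Put

$$\tau=\kappa e^{-1/\kappa},\qquad \chi(x)=\min(x^2/\tau,|x|),\qquad S=\sum_{j,k}\chi(A_{jk}).$$

Let $m(\eta)$ be the number of entries with $|A_{jk}|>\eta$. Since $\int_\tau^\kappa m(\eta)\,d\eta\le S$ and $\int_\tau^\kappa d\eta/\eta=1/\kappa$, some $\eta\in[\tau,\kappa]$ satisfies $\eta\,m(\eta)\le\kappa S$.

Fix this $\eta$ and let $m=m(\eta)$. Write $A=A^b+A^s$, where $A^b$ retains the entries of absolute value greater than $\eta$. With $u=\|A^s\|_F$ and $v=\|R\|_F$, we have

$$m\eta\le\kappa S,\qquad u^2\le\eta S\le\kappa S. \tag{14}$$

The matrix $B_1=B_0+A^b$ is admissible. Let $X=A^s+R$, and let $\Gamma$ be a subgradient at $I-B_1$. We use (5) to replace $\Pi A^b\Pi$ by $A^b$ in (9), and then apply (8) and (13). Since $\|G\|_{\rm op}\le1$ (see Step 5), this gives

$$\begin{aligned}\mathcal E(\Delta)\ge{}&\operatorname{tr}g(I-B_1)-\operatorname{tr}g(I-B_0)+\langle G,A^b\rangle+\gamma\sum_{\rm unpaired}\psi_a(A^b_{jk})-\frac{6|A^b|_1}{\sqrt K}\\&+\gamma\sum_{\rm unpaired}\psi_a(A^s_{jk})+\langle G-\Gamma,\Pi X\Pi\rangle-(u+v)^2+\frac{\gamma a}2v^2.\end{aligned} \tag{15}$$

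**Step 4: The large entries.** We have $\psi_a(x)\ge x-1/a$, $m\le|A^b|_1/\tau$, and $\langle G,A^b\rangle=\gamma(1-e^{-a})\sum_{\rm paired}A^b_{jk}$. Hence the first line of (15) is at least

$$\Phi(B_1)-\Phi(B_0)-\Big(\gamma e^{-a}+\frac\gamma{a\tau}+\frac6{\sqrt K}\Big)|A^b|_1.$$

We claim that there is $c_1>0$, depending only on $L$ and $\varepsilon$, such that

$$\Phi(B_1)-\Phi(B_0)\ge c_1|A^b|_1. \tag{16}$$

In case (i), this follows from (18) below and $\gamma>\beta$.

In case (iii), Lemma C.2 provides a pairing $B'$ with $\Phi(B_1)-\Phi(B_0)\ge c|B_1-B'|_1$, because all pairings have the same value of $\Phi$. The matrices $B_1$ and $E^+$ differ by at most $\eta$ in each entry. The choice of $B_0$ therefore implies

$$|B_1-B_0|_1-|B_1-B'|_1\le2\eta|B_0-B'|_1\le\tfrac13\big(|B_1-B_0|_1+|B_1-B'|_1\big).$$

Thus $|A^b|_1\le2|B_1-B'|_1$, which proves (16).

**Step 5: The small entries.** Let $V$ consist of the indices of the nonzero rows of $A^b$, together with their partners in case (iii). Then $|V|\le2m$. Both $B_1$ and $G$ are block diagonal with respect to $V$ and $V^c$, and $B_1=B_0$ on $V^c$.

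Choose any subgradient on $V$. In case (i), take $\Gamma=G$ on $V^c$ and put $T=0$.

In case (iii), each pair $\{j,k\}\subset V^c$ gives two eigenvectors of $I-B_1$:

- The vector $(e_j-e_k)/\sqrt2$ has eigenvalue $2$, and $G$ acts on it by $p2^{p-1}=g'(2)$.
- The vector $w_{jk}=(e_j+e_k)/\sqrt2$ has eigenvalue $0$, and $G$ acts on it by $y=p2^{p-1}+2\gamma(1-e^{-a})$.

Since $\gamma<\beta$ and $p2^{p-1}\le2^p-1$, we have $p/2\le y\le1$. As $p\le2/3$, it follows that $y-t\in[0,2-p]$ whenever $|t|\le p/2$. We may therefore take $\Gamma=G-T$ on $V^c$, where

$$T=\sum_{\text{pairs in }V^c}t_{jk}w_{jk}w_{jk}^\top,\qquad t_{jk}=\frac p2\,\frac{\chi(A_{jk})}{A_{jk}},$$

with $t_{jk}=0$ if $A_{jk}=0$. This choice gives

$$\langle T,A^s\rangle=\frac p4\sum_{\substack{(j,k)\ \rm paired\\ j,k\in V^c}}\chi(A_{jk}),\qquad \|T\|_F\le\frac u\tau,\qquad \|T\mathbf 1\|=\sqrt2\,\|T\|_F. \tag{17}$$

By (5), $\|\Pi T\Pi-T\|_F\le u$ once $\sqrt K\ge3/\tau$.

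In both cases $G-\Gamma=T+U$, where $U$ is supported on $V\times V$ and $\|U\|_{\rm op}\le2$. Thus $\|U\|_F^2\le8m$. Cauchy–Schwarz and (14) now give

$$\begin{aligned}\langle G-\Gamma,\Pi X\Pi\rangle-(u+v)^2&\ge\langle T,A^s\rangle-\frac{uv}\tau-2(u+v)^2-\sqrt{8m}\,(u+v)\\&\ge\langle T,A^s\rangle-9\sqrt\kappa\,S-\frac{7v^2}{\tau^2}.\end{aligned}$$

The last line uses $uv/\tau\le u^2+v^2/\tau^2$, $\sqrt{8m}\,u\le3\sqrt\kappa\,S$ and $\sqrt{8m}\,v\le m\eta+2v^2/\eta$.

**Step 6: Conclusion.** Once $a\ge1/\tau$, (7) gives $\psi_a\ge\chi/e$. Let $c_2=\min(c_1,\beta'/e,p/4)$. The large entries, the small unpaired entries, and the paired entries in $V^c$ each contribute at least $c_2$ times their share of $S$. This follows from (16), from $\psi_a\ge\chi/e$, and from (17), respectively.

Only the small paired entries in $V$ remain, and their share of $S$ is at most $2m\eta\le2\kappa S$. Therefore

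$$\mathcal E(\Delta)\ge\big(c_2(1-2\kappa)-9\sqrt\kappa-o(1)\big)S+\Big(\frac{\gamma a}2-\frac7{\tau^2}\Big)v^2.$$

Choose $\kappa$ small in terms of $c_2$, and then take $K$ large. Both coefficients are positive, which proves (12).

By Lemma A.2, every global minimizer is one of the candidates. In case (iii), all pairings give the same value of $F$, so all of them are minimizers. The argument applies to any root in Step 1, so that root is unique. ∎

### C.2 Supporting Lemmas

Glazyrin and Park (2019) prove that a $K\times K$ matrix $M$ with unit diagonal satisfies $\operatorname{rank}M\ge K-\frac12\sum_{j\ne k}|M_{jk}|$. Inequality (18) is a Schatten quasi-norm counterpart of that bound, with a stability term. Bounds on entropy by the off-diagonal $\ell_1$ norm were considered by Rana et al. (2016).

For admissible $B$, let $c_k=\sum_jB_{kj}$, $c_k^*=\max_jB_{kj}$, and $D(B)=\sum_k(c_k-c_k^*)$.

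**Lemma C.1** (Trace Inequalities). *We have $0<\beta'<\beta$, and every admissible $B$ satisfies*

$$\operatorname{tr}g(I-B)\ge K-\beta|B|_1+(\beta-\beta')D(B), \tag{18}$$

$$\operatorname{tr}g(I-B)\ge K(1-\beta)-\beta'(|B|_1-K). \tag{19}$$

*Proof.* Put $M=I-B$, $d_k=1+c_k$ and $f_t(x)=\min(x_+,t)$.

**Two bounds for truncated traces.** Diagonal dominance gives $M\preceq\operatorname{diag}(d_k)$. For $t>0$, let $\Lambda=\operatorname{diag}(\min(1,t/d_k))$ and $M'=\Lambda^{1/2}M\Lambda^{1/2}$. Then $M'\preceq tI$. Since $0\prec\Lambda\preceq I$, the min–max principle gives $\lambda_i(M')\le\lambda_i(M)_+$. Consequently,

$$\operatorname{tr}f_t(M)\ge\operatorname{tr}M'=\sum_k\frac{f_t(d_k)}{d_k}. \tag{20}$$

Decomposing $B$ into its rows gives $\|B\|_*\le\sum_k\sqrt{c_kc_k^*}\le\sum_k(c_k+c_k^*)/2$. Since $\operatorname{tr}B=0$, the positive eigenvalues of $B$ sum to $\|B\|_*/2$. Hence

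$$\operatorname{tr}f_1(M)\ge K-\tfrac12\|B\|_*\ge\sum_k\Big(1-\frac{c_k}2\Big)+\frac{D(B)}4. \tag{21}$$

**Combining the bounds.** We have

$$g(x)\ge\min(x_+,x_+^p)=(1-p)f_1(x)+p(1-p)\int_1^\infty f_t(x)\,t^{p-2}\,dt.$$

Let $0\le\omega\le1-p$. Apply (21) to the portion $\omega f_1$, and (20) to everything else. Since $d_k\ge1$, this yields

$$\operatorname{tr}g(M)\ge\sum_k\phi_\omega(c_k)+\frac\omega4D(B),\qquad \phi_\omega(c)=\frac{(1+c)^p-\omega}{1+c}+\omega\Big(1-\frac c2\Big). \tag{22}$$

Note that $\phi_\omega(0)=1$, $\phi_\omega(1)=1-\beta$ and $\phi_\omega'(1)=-\beta'-\omega/4$. The function $\phi_0$ is strictly convex, so its tangent at $1$ gives both (19) and $\beta'<\beta$.

For (18), take $\omega=4(\beta-\beta')$. The requirement $\omega\le1-p$ is equivalent to $\log\frac{3+p}{3-p}\le p\log2$. This holds because the left side is convex on $[0,1]$, with equality at both endpoints.

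Now consider $\zeta(c)=(1+c)(\phi_\omega(c)-1+\beta c)$. It equals $(1+c)^p$ plus a quadratic polynomial, so $\zeta'''>0$ on $[0,\infty)$. Also $\zeta(0)=\zeta(1)=\zeta'(1)=0$. For $c\ge0$, the Hermite remainder formula gives

$$\zeta(c)=\tfrac16\zeta'''(\xi)\,c(c-1)^2\ge0$$

for some $\xi\ge0$. Thus $\phi_\omega(c)\ge1-\beta c$, and (22) proves (18). ∎

**Lemma C.2** (Stability of Pairings). *Let $K$ be even, and let $\gamma$ lie in a compact subset of $(\beta',\beta)$. There is $c>0$, depending only on $p$ and that subset, such that every admissible $B$ has a pairing $B'$ with*

$$\Phi(B)-\Phi(B')\ge c\,|B-B'|_1.$$

*Proof.* Every pairing has $\Phi=K(1-\beta+\gamma)$. Put $\sigma=\Phi(B)-K(1-\beta+\gamma)$. Average (18) and (19), with weight $(\gamma-\beta')/(\beta-\beta')$ on (18). This gives

$$\sigma\ge(\gamma-\beta')D(B).$$

Let $C$ retain one maximal entry from each row of $B$, and let $\tilde B$ be the entrywise minimum of $C$ and $C^\top$. Then $|B-\tilde B|_1\le2D(B)$. The support of $\tilde B$ is a matching, which we extend to a pairing $B'$.

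A pair with weight $w\ge0$ in $\tilde B$ contributes $\frac12[g(1-w)+g(1+w)]+\gamma w$ to $\Phi(\tilde B)$ for each of its two vertices. This is at least $1-\beta w+\gamma w$ if $w\le1$, and at least $1-\beta+\gamma w$ if $w\ge1$. Hence

$$\Phi(\tilde B)-\Phi(B')\ge\min(\beta-\gamma,\gamma)\,|\tilde B-B'|_1 .$$

Since $\Phi$ is 3-Lipschitz for $|\cdot|_1$, the left side is at most $\sigma+6D(B)$. Therefore

$$|B-B'|_1\le2D(B)+\frac{\sigma+6D(B)}{\min(\beta-\gamma,\gamma)},$$

and the right side is at most a constant times $\sigma$. ∎

## D Proof of Theorem 3.3

Here we set $a=a_\delta$, and we define $E$ from the softmax matrix by $P_{jk}=Y^\delta_{jk}e^{-aE_{jk}}$. The computation in (10) gives

$$\frac{F(Z,b)-\ell(aI)}{\mu a^p}\ge\gamma_0\Psi(E)+\|Z/a\|_p^p, \tag{23}$$

where

$$\Psi(E)=\sum_{j\ne k}\psi_a(E_{jk})+e^a\sum_k\psi_a(E_{kk}),\qquad \gamma_0=\frac a{\theta\psi(a)}.$$

For large $K$, we have $1/\theta\le\gamma_0\le2/\theta$.

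**A competitor.** Choose an integer $r\ge1$ with $(r+1)(r2^r)^p\le2^r/20$, and put $\theta_3=20r2^r$. Consider the matrix with entries $1-\operatorname{dist}(x,y)$, where $x,y\in\{\pm1\}^r$ and $\operatorname{dist}(x,y)=(r-\langle x,y\rangle)/2$ is the Hamming distance. It has rank at most $r+1$ and operator norm at most $r2^r$.

Take the direct sum of $\lfloor K/2^r\rfloor$ copies of it and an identity block on the remaining indices. The result is $I-B$, with $B$ admissible and

$$|B|_1\le r2^rK,\qquad \|I-B\|_p^p\le K/20+2^r.$$

Passing from $aI$ to $a(I-B)$ does not increase any log-sum-exp, so it raises $\ell$ by at most $\delta a|B|_1/K^2$. For $\theta\ge\theta_3$ and large $K$, the left side of (23) at a global minimizer is therefore at most

$$\gamma_0|B|_1+\|I-B\|_p^p\le K/10+K/20+2^r\le K/5. \tag{24}$$

**A lower bound for positive semidefinite logits.** Suppose that along a sequence $K\to\infty$, with $\theta\in[\theta_3,\Theta]$, there are minimizers for which

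$$X=\Pi Z\Pi/a=\Pi(I-E)\Pi$$

is symmetric positive semidefinite. Symmetrizing $E$ preserves $X$ and does not increase $\Psi$. By (23) and (24), we may thus assume that $E$ is symmetric and $\Psi(E)\le\Theta K/5$.

Write $E=C+R$, where $C$ retains the off-diagonal entries greater than $1/a$. By (7),

$$|C|_1\le\Theta K,\qquad \sum_{j\ne k}R_{jk}^2=O(K/a),\qquad \sum_k|R_{kk}|=O(K/a).$$

Hence $\|R\|_*=o(K)$.

Restrict to the $K'\ge K/2$ indices whose row sums in $C$ are at most $2\Theta$. Denote the resulting principal submatrices by $C'$ and $X'$. Then $\|C'\|_{\rm op}\le2\Theta$, so along a subsequence the empirical spectral distribution of $C'$ converges to a compactly supported probability measure $\nu$. Since $C'$ is entrywise nonnegative with zero diagonal, $\nu$ has mean zero and nonnegative odd moments.

By (5), $I-X'$ differs from $C'$ by a matrix of rank at most two plus a matrix of nuclear norm $o(K)$. Its spectral distribution therefore also converges weakly to $\nu$. As $X'\succeq0$, the measure $\nu$ is supported on $(-\infty,1]$. Any mass below $-1$ would then make a high odd moment negative, so $\nu$ is supported on $[-1,1]$. Using $t^p\ge2^{p-1}t$ on $[0,2]$, we obtain

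$$\liminf\frac{\|X'\|_p^p}{K'}\ge\int(1-x)^p\,d\nu(x)\ge2^{p-1}>\frac12 .$$

Thus $\|Z/a\|_p^p\ge\|X'\|_p^p>K/4$ eventually, which contradicts (23) and (24).

Finally, NC3 would give $\Pi Z\Pi=c\,\Pi\bar H^\top\bar H\Pi\succeq0$. Hence NC3 fails at every global minimizer. ∎
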